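\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Obj}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Rc}{R^{\mathrm{clk}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Price of Forgetting in Maximum State Entropy Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-trial maximum state entropy exploration, an agent maximizes the expected entropy of the states it visits along one trajectory. \citet{mutti22} showed that optimal policies must in general depend on the history, and they suggested compressing the history to keep such policies practical. We determine what compression costs. When the number of states and the horizon are at most $n$, the worst-case regret of the best policy with $b$ bits of memory is $\log(\log n/\log b)\pm O(1)$, for every $\log^3 n\le b\le n$. Thus bounded memory shrinks the effective number of visited states by a factor $\Theta(\log_b n)$. The lower bound is unconditional and applies to every representation of the history. We also treat the two ends of the range. Vanishing regret takes $\Theta(n)$ bits, while the first $\Theta(\log\log n)$ bits bring the regret from order $\log n$ down to order $\log\log n$.
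\end{abstract}

\section{Introduction}

Maximum State Entropy (MSE) exploration \citep{hazan19} is a standard objective for reinforcement learning without rewards. In its original form it measures the entropy of a state distribution averaged over infinitely many trajectories, and Markovian policies are optimal for it. \citet{mutti22} introduced the single-trial version, in which the entropy is computed within a trajectory. They proved that history dependence matters for this objective, and they asked for the smallest class of policies that suffices. As candidates they proposed sliding windows, eligibility traces and recurrent networks. Each of these replaces the history with a short summary. This raises a basic question: \emph{how well can an agent explore if it remembers only $b$ bits?}

To see why memory should matter, consider a hall with $k$ doors that are offered to the agent in random order, with repetitions. An agent with $k$ bits opens each door exactly once. An agent with far fewer bits cannot recognize the doors it has already opened. It misses some and repeats others, and it loses a constant amount of entropy.

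Now let each door lead to another such hall, down to depth $D$. The imbalances compound like the population of a critical branching process. A typical step is then spent in a place that is visited about $D$ times too often, and the loss grows to $\log D$. With $k$ polynomial in $b$, a process with $n$ states has room for depth of order $\log_b n$.

We prove that no use of the $b$ bits avoids this loss, and that no environment forces a larger one. Up to an additive constant, the worst-case regret is
\[
\log\frac{\log n}{\log b}.
\]
In particular, polylogarithmic memory leaves a regret of order $\log\log n$, and polynomial memory is necessary and sufficient for bounded regret. To our knowledge, no lower bound that grows with $n$ was known for general bounded-memory policies under this objective.

Section~\ref{sec:law} establishes this trade-off. Section~\ref{sec:linear} shows that the last constant of regret disappears only with linear memory. Section~\ref{sec:few} treats policies with very few bits, and Section~\ref{sec:disc} draws the consequences for practical policy classes. Appendix~\ref{apx:related} reviews related work and the origin of the techniques. Appendix~\ref{apx:proofs} contains all the proofs that the main text only sketches.

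\section{Preliminaries}

Logarithms are natural unless a base is shown, $0\log0=0$, and $[T]=\{0,\dots,T-1\}$. The letters $c,C$ denote positive universal constants. Throughout, $n$ exceeds a universal constant.

\paragraph{Controlled Markov Process}
A Controlled Markov Process (CMP) has a finite set $\mathcal S$ of $S$ states, a finite action set, a transition kernel $P(s'|s,a)$ and an initial distribution. A general policy draws each action $a_t$ as a function of the whole history.

\paragraph{Objective and Regret}
Given a horizon $T$, let $N_s$ be the number of $t\in[T]$ with $s_t=s$, and let $d_h(s)=N_s/T$. The objective of \citet{mutti22} is the expected Shannon entropy
\begin{equation}\label{eq:obj}
\Obj(\pi)=\EV\big[H(d_h)\big]=\log T-\frac1T\,\EV\sum_{t\in[T]}\log N_{s_t}.
\end{equation}
We read $\exp\Obj(\pi)$ as the effective number of visited states. The regret of $\pi$ is $\Reg(\pi)=\Obj(\pi^*)-\Obj(\pi)$, where $\pi^*$ is an optimal general policy.

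\paragraph{Policies with Bounded Memory}
A \emph{$b$-bit policy} has at most $2^b$ memory states, an initial memory state $z_0$, and an arbitrary kernel $\pi(a_t,z_{t+1}|s_t,z_t)$. A \emph{clocked} $b$-bit policy may use a different kernel at each time $t$. For $b=0$ these are the stationary and the time-variant Markovian policies. The kernels may depend on the CMP and on $T$, and they need not be efficiently computable.

\paragraph{Worst-Case Regret}
We study
\[
R(b,n)=\sup_{\text{CMP},\,T\,:\;S,T\le n}\ \ \inf_{\pi\text{ with $b$ bits}}\Reg(\pi).
\]
The same quantity for clocked policies is $\Rc(b,n)\le R(b,n)$.

\section{Bounded Memory: The Regret Is $\log\log_b n$}\label{sec:law}

The following theorem is our main result.

\begin{theorem}[Memory--Regret Trade-off]\label{thm:law}
For every $b$ with $\log^3n\le b\le n$,
\[
\log\frac{\log n}{\log b}-C\ \le\ \Rc(b,n)\ \le\ R(b,n)\ \le\ \log\frac{\log n}{\log b}+7 .
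\]
Moreover, $\Rc(b,n)\ge\log\frac{\log n}{\log(b+\log n)}-C$ for every $b\ge0$. The lower bounds hold on communicating CMPs with two actions.
\end{theorem}

The two bounds differ by an additive constant, so we can invert them.

\begin{corollary}[Memory for a Target Regret]
If $C\le \delta\le\log\frac{\log n}{\log\log n}-C$, the least $b$ with $R(b,n)\le \delta$ is $n^{\Theta(e^{-\delta})}$.
\end{corollary}

\subsection{Regret Analysis: Upper Bound}

The policy stores past states at checkpoints on $D$ time scales, and it imitates $\pi^*$ given those states. This adapts a scheme of \citet{rz26}.

\begin{lemma}[Checkpoints]\label{lem:check}
Let $k\ge2$ and $D\ge1$ be integers with $T\le k^D$. Every CMP has a policy with at most $TS^{kD}$ memory states and regret at most $\log D+5$.
\end{lemma}

\begin{proof}
For $1\le u<T$, let $k^{j(u)}$ be the largest power of $k$ dividing $u$, and let $u^+$ be the next multiple of $k^{j(u)+1}$ after $u$. Put $0^+=k^D$ and $J_u=[u,u^+)\cap[T]$. These intervals have three properties.
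\begin{itemize}
\item[(a)] If $u\in J_{u'}$, then $J_u\subseteq J_{u'}$. This is clear for $u'=0$. Otherwise $j(u)\le j(u')$, so $u^+\le u'^+$.
\item[(b)] Each time lies in at most $1+(k-1)D\le kD$ intervals: $J_0$, and at most $k-1$ for each value of $j$.
\item[(c)] The range $[u,T)$ is covered by at most $D$ intervals $J_u,J_{u^+},J_{u^{++}},\dots$, because $j$ increases along this sequence.
\end{itemize}
Let $X_t=(s_u)_{u:\,t\in J_u}$. This tuple contains $s_t$, and $X_{t+1}$ is a function of $(X_t,s_{t+1})$. By (a), $X_u$ is a sub-tuple of $X_t$ whenever $t\in J_u$.

Under $\pi^*$, define the \emph{label} $\ell_t$ as the number of visits to $s_t$ in $[0,t]$, rounded down to a power of two. Then $\ell_t\le N_{s_t}$, and each pair $(s,\ell)$ occurs at most $\ell$ times in a trajectory.

Our policy $\pi$ stores the time and the checkpoints, which fits the memory bound by (b). It draws $(a_t,\ell_t)$ from their conditional law given $X_t$ under $\pi^*$. By induction on $t$, the triple $(X_t,a_t,\ell_t)$ has the same law under both policies. Hence so does $(X_u,s_t,\ell_t)$ for $t\in J_u$. Under $\pi$, therefore,
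\begin{equation}\label{eq:block}
\EV\big[\#\{t\in J_u:(s_t,\ell_t)=(s,\ell)\}\,\big|\,X_u\big]\le\ell .
\end{equation}
Under $\pi$ the process from time $u$ on depends on the past only through $X_u$. So \eqref{eq:block} still holds when we also condition on all earlier states and labels. By (c), each occurrence of $(s,\ell)$ is followed by at most $D\ell$ further occurrences in conditional expectation. If $N_{s,\ell}$ counts the occurrences, then $\EV N_{s,\ell}^2\le(1+2D\ell)\,\EV N_{s,\ell}$, and so
\[
\EV\sum_{s,\ell}\frac{N_{s,\ell}^2}{D\ell}\le3T .
\]

Fix a visited state $s$, and put $p_\ell=N_{s,\ell}/N_s$ and $x_\ell=N_s/(D\ell)$. For $x\ge1$ we have $p\log x\le p^2x+\log^2x/(4x)$. The numbers $x_\ell$ form a geometric sequence, so
\[
\sum_{\ell:\,x_\ell\ge1}\frac{\log^2x_\ell}{4x_\ell}\le\frac{\log^22}{4}\sum_{i\ge0}\frac{(i+1)^2}{2^i}<2 .
\]
Thus $\sum_\ell N_{s,\ell}\log x_\ell\le\sum_\ell N_{s,\ell}^2/(D\ell)+2N_s$. Summing over $s$ gives
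\[
\EV_\pi\sum_t\log N_{s_t}\le\EV_\pi\sum_t\log\ell_t+T(\log D+5).
\]
Finally, $\EV_\pi\log\ell_t=\EV_{\pi^*}\log\ell_t\le\EV_{\pi^*}\log N_{s_t}$, and \eqref{eq:obj} concludes the proof.
\end{proof}

\subsection{Regret Analysis: Lower Bound}

We first analyze a single hall. The agent controls how many doors it sees, which ones it opens, and how long it stays behind each. The next definition allows all of this.

\begin{definition}[Allocation Process]\label{def:alloc}
Let $k$ be a multiple of $8$. An allocation process on $k$ items has finitely many outcomes and runs for a random number $G$ of rounds. Round $g$ makes at most $k/8$ draws, each uniform over the items given everything before it. The round gives each item $v$ a weight $W_{g,v}\ge0$, which is zero unless $v$ was drawn in that round. It also emits a summary $Y_g$ that takes at most $B$ values. We require that:
\begin{itemize}
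\item[(i)] given the earlier rounds, the law of round $g$ depends only on $Y_1,\dots,Y_{g-1}$;
\item[(ii)] $Y_g$ determines whether round $g$ is the last, the sum $\sum_vW_{g,v}$, and the number $\sigma_g$ of items with $W_{g,v}>0$.
\end{itemize}
We write $Y=(Y_1,\dots,Y_G)$, $W_v=\sum_gW_{g,v}$, $w=\sum_vW_v$ and $\sigma=\sum_g\sigma_g$. The \emph{imbalance} is $\Delta=\sum_vW_v\log(kW_v/w)\ge0$.
\end{definition}

\begin{lemma}[One Hall]\label{lem:hall}
For every allocation process there is an event $\mathcal B$, determined by $Y$, such that $\Pr(\mathcal B)\le32\,\EV[G]\log B/k$ and, outside $\mathcal B$,
\[
\EV[\Delta\,|\,Y]\ge\frac{w}{32(1+8\sigma/k)} .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Given $Y$, the rounds are independent. A short summary can make only a few items likely to have been drawn in its round. The weight of a typical item is therefore a sum of independent terms that are often zero, and it must fluctuate. See Appendix~\ref{apx:law}.
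\end{proof}

\paragraph{The Tree of Halls}
Take a complete $k$-ary tree of depth $D\ge1$, and set
\[
Q=k^D,\quad T=Q^2,\quad \kappa=1+\log k,\quad\theta=\frac1{D\log Q},\quad q_j=\frac{k^j}{\theta T},\quad p_j=\kappa q_j\qquad(1\le j\le D).
\]
Each internal node has a \emph{hall} state, and each non-root node has a \emph{door} state. Each leaf has a \emph{room}, which is a directed cycle of $Q$ states. There are at most $3Q$ halls and doors, so $S\le4Q^2$. The agent starts in the hall of the root.

The action \emph{out} leads from any state of a node to the hall of its parent, and it does nothing at the root. The action \emph{in} works as follows.
\begin{itemize}
\item In a hall at depth $j-1$, with probability $p_j$ it leads to the door of a uniformly random child. We call this a \emph{draw}. Otherwise the agent stays.
\item At the door of a node $v$ at depth $j$, with probability $q_j$ it leads to the hall of $v$, or to the first state of its room. We call this an \emph{entry}. Otherwise the agent stays.
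\item In a room, it advances along the cycle.
\end{itemize}
The delays make draws and entries cost time. Draws are cheaper by the factor $\kappa$, so an agent with full memory can afford to wait for unopened doors.

\begin{lemma}[Many Halls]\label{lem:tree}
Let $B=2^b(T+1)^3$, and let $k$ be a multiple of $8$ with $k\ge5000\,\kappa D^3\log B$. On the tree of halls, every clocked $b$-bit policy has regret at least $\log D-20$.
\end{lemma}

\begin{proof}[Proof Sketch]
Consider how the time spent in rooms is split among the subtrees at depth $j$, and let $x_j$ be the expected divergence of this split from uniform. Lemma~\ref{lem:hall} yields $e^{x_j}\ge e^{x_{j-1}}+c/(1+\lambda_j)$, where $\lambda_j$ measures the time spent on draws and entries at that depth. The regret is at least $x_D+\frac1D\sum_j\lambda_j-O(1)$. This is at least $\log D-O(1)$ for every choice of the $\lambda_j$. See Appendix~\ref{apx:law}.
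\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For the upper bound, apply Lemma~\ref{lem:check} with $k=\lfloor b^{1/4}\rfloor\ge b^{1/5}$ and $D=\lceil\log n/\log k\rceil\le6\log n/\log b$. The policy uses $O(b^{1/4}\log^2n)=O(b^{11/12})$ bits, which is at most $b$. Its regret is at most $\log(\log n/\log b)+\log6+5$.

For the lower bounds, put $\beta=b+\log n$, $k=8\lceil\beta^5\rceil$ and $D=\lfloor\log(n/4)/(2\log k)\rfloor$. If $D=0$, then $\log n/\log\beta=O(1)$ and there is nothing to prove. Otherwise $S\le n$, $T+1\le n$ and $D\ge c\log n/\log\beta$. Since $D\le\beta$, $\log B\le3\beta$ and $\kappa=O(\log\beta)$, Lemma~\ref{lem:tree} applies. When $b\ge\log^3n$ we also have $\log\beta\le2\log b$.
\end{proof}

\section{Linear Memory: The Regret Vanishes}\label{sec:linear}

By Theorem~\ref{thm:law}, $n^{\varepsilon}$ bits give bounded regret for any fixed $\varepsilon>0$. Removing the remaining constant takes as much memory, up to a constant factor, as storing all the visit counts.

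\begin{theorem}[Vanishing Regret]\label{thm:linear}
We have $\Rc(b,n)\ge c$ for all $b\le cn$, and $R(b,n)=0$ for all $b\ge2n$.
\end{theorem}

\begin{proof}[Proof Sketch]
The visit counts are a sufficient statistic, and they fit in $2n$ bits. For the lower bound, the agent may stay or jump to a random one of $k$ states, over $Mk$ steps. Full memory comes within $O(\log M/M^2)$ of the entropy $\log k$. By Lemma~\ref{lem:hall}, small memory loses $\Omega(1/M)$. See Appendix~\ref{apx:linear}.
\end{proof}

\section{A Few Bits: The Regret Decays Exponentially}\label{sec:few}

The checkpoint policy must be able to store states and times. Far less memory than that already gives regret $O(\log\log n)$.

\begin{theorem}[Few Bits]\label{thm:few}
For every $b\ge0$,
\[
c\,2^{-b/2}\log n-C\ \le\ R(b,n)\ \le\ C\big(2^{-b/4}\log n+\log\log n\big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The lower bound holds because a policy with few memory states cannot keep time accurately. For the upper bound, the policy matches the expected visit counts of $\pi^*$ and occasionally commits to a long flight towards a sparse set of states. Flights are too rare to cost much entropy. Yet they keep the probability of reaching each state from falling far below its value under $\pi^*$, and this limits repeated visits. See Appendix~\ref{apx:few}.
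\end{proof}

Together, the three theorems give the order of the regret over almost the whole range.

\begin{corollary}
If $4\log_2\log n\le b\le cn$, then $R(b,n)$ and $\Rc(b,n)$ are both $\Theta\big(1+\log\frac{\log n}{\log b}\big)$.
\end{corollary}

\begin{proof}
For $b\ge\log^3n$, combine Theorems~\ref{thm:law} and~\ref{thm:linear}. For smaller $b$ the claimed order is $\log\log n$. It follows from the upper bound of Theorem~\ref{thm:few} and the general lower bound of Theorem~\ref{thm:law}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

We return to the policy classes proposed by \citet{mutti22}.

\medskip\noindent\textbf{Sliding Windows}\quad With two actions, a window of $L\ge1$ states and actions fits in $O(L\log n)$ bits. Its worst-case regret is therefore at least $\log\frac{\log n}{\log(L\log n)}-C$. Bounded regret needs $L=n^{\Omega(1)}$.

\medskip\noindent\textbf{Recurrent Policies and Traces}\quad A hidden state with $d$ units of $p$ bits needs $dp=n^{\Omega(1)}$ for bounded regret and $dp=\Omega(n)$ for vanishing regret. This holds for every architecture and training method. The same bounds apply to the number of bits used to store an eligibility trace.

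\medskip\noindent\textbf{What to Remember}\quad For $\log^3 n\le b\le n$, it is enough to store the time and the raw states at a fixed multi-scale schedule of checkpoints. This schedule does not depend on the CMP. No representation of the same size improves its worst-case regret by more than a constant.

\medskip\noindent\textbf{Limits of the Results}\quad The bounds are worst-case and asymptotic, and their constants are too large to be informative on small domains. Below $\log^3n$ bits we do not determine the regret up to an additive constant. The exponents $1/2$ and $1/4$ in Theorem~\ref{thm:few} do not match, and its lower bound concerns only policies without a clock.

\medskip
In summary, the first $\Theta(\log\log n)$ bits of memory remove all but $O(\log\log n)$ of the regret. Beyond polylogarithmic memory, each further constant of regret is paid for with a polynomial increase in memory.

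\appendix

\section{Related Work}\label{apx:related}

\citet{mutti23} and \citet{santos25} extend the single-trial setting to general utilities. They show that Markovian policies are suboptimal and that planning is NP-hard. \citet{santos25} also show that the running occupancy is a sufficient statistic, which is the idea behind the easy half of Theorem~\ref{thm:linear}. Memory has also been studied for entropy objectives on state distributions \citep{akshay26} and for partially observable control \citep{kutay26}. Neither setting involves the entropy of a single trajectory.

The closest positive result is due to \citet{rz26}, for submodular trajectory rewards \citep{prajapat24}. For horizon $k^D$, their policy conditions on about one past state per time scale and loses a factor of order $kD$. Their recursion is related to that of \citet{cp05}, who also consider several split points per level. Lemma~\ref{lem:check} borrows the multi-scale conditioning. It keeps all the checkpoints within each scale, which removes the factor $k$, and it uses labels to obtain an additive guarantee for entropy.

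The closest negative results concern balls into bins with limited memory \citep{alon10,bm12}. Lemma~\ref{lem:hall} is in their spirit, but it lets the agent choose the weights and the number of draws. Critical branching on a tree underlies the integrality gap of \citet{halperin07}. In Lemma~\ref{lem:tree} the branching is not built into the instance, and we have to show that every bounded-memory policy suffers from it.

Theorem~\ref{thm:few} uses several classical ideas: the variability of phase-type distributions \citep{aldous87}, an inequality for geometric sums \citep{brown90}, occupancy matching \citep{altman99}, random levels as in skip lists \citep{pugh90}, and Dirichlet forms for non-reversible chains \citep{gl14}. We prove the forms that we need.

\section{Missing Proofs}\label{apx:proofs}

\subsection{Proofs of Section~\ref{sec:law}}\label{apx:law}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
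Let $I_g=-\log\Pr(Y_g|Y_{<g})$. The event $\{G\ge g\}$ is determined by $Y_{<g}$, and $\EV[I_g|Y_{<g}]\le\log B$ on it. Hence $\EV\sum_{g\le G}I_g\le\EV[G]\log B$. By Markov's inequality, the event $\mathcal B=\{\sum_gI_g>k/32\}$ satisfies the claimed probability bound.

Fix a value $y$ of $Y$ outside $\mathcal B$. It determines $G$, $w$ and $\sigma$, and we may assume $w>0$. By (i), the probability of an outcome with summaries $y$ is a product with one factor per round. So, given $Y=y$, the rounds are independent, and round $g$ has its conditional law given $y_{\le g}$.

\emph{Few items are predictable.} Let $A_g$ be the set of items that are drawn in round $g$ with probability above $1/2$, given $y$. Let $X$ count the draws of round $g$ that fall in this fixed set. Given only $y_{<g}$, the variable $X$ is dominated by a binomial with parameters $k/8$ and $|A_g|/k$. So $\EV[e^X|y_{<g}]\le e^{(e-1)|A_g|/8}\le e^{|A_g|/4}$. By Jensen's inequality,
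\[
e^{|A_g|/2}\le\EV[e^X|y_{\le g}]\le e^{I_g}\,\EV[e^X|y_{<g}]\le e^{I_g+|A_g|/4}.
\]
Thus $|A_g|\le4I_g$, and $|\bigcup_gA_g|\le k/8$.

From now on everything is conditioned on $Y=y$. Put $p_{g,v}=\Pr(W_{g,v}>0)$ and $\rho=8\sigma/k$. Since $\sum_{g,v}p_{g,v}=\sigma$, at most $k/8$ items have $\sum_gp_{g,v}>\rho$. Let $A$ consist of these items and of $\bigcup_gA_g$, so that $|A|\le k/4$.

\emph{The other items fluctuate.} Write $\bar W_v=\EV W_v$ and $\Ent(W_v)=\EV[W_v\log W_v]-\bar W_v\log\bar W_v\ge0$. Then
\[
\EV\Delta=\sum_v\bar W_v\log\frac{k\bar W_v}{w}+\sum_v\Ent(W_v).
\]
The first sum is $w$ times the relative entropy of $\bar W/w$ with respect to the uniform distribution. If $\sum_{v\in A}\bar W_v\ge w/2$, it is at least $w/8$ by Pinsker's inequality, and we are done.

Otherwise, take $v\notin A$. Put $\alpha=1/(4(1+\rho))$ and $U=\alpha\sum_g(\ind\{W_{g,v}>0\}-p_{g,v})$. The rounds are independent and $p_{g,v}\le1/2$, so
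\[
\EV[W_vU]=\alpha\sum_g(1-p_{g,v})\,\EV W_{g,v}\ge\frac{\alpha\bar W_v}2,
\qquad
\log\EV e^U\le\rho\,(e^\alpha-1-\alpha)\le\rho\alpha^2\le\frac\alpha4 .
\]
The Gibbs variational inequality gives $\Ent(W_v)\ge\EV[W_vU]-\bar W_v\log\EV e^U\ge\alpha\bar W_v/4$. Summing over $v\notin A$ yields $\EV\Delta\ge\alpha w/8$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The hypothesis gives $q_j\le p_j\le\kappa D^2\log k/Q\le1$, so the CMP is well defined.

\emph{Step 1: full memory.} Consider a depth-first tour. In each hall it draws until it has entered every child once, leaving at once the doors it has already opened. It visits each state of each room once. By the coupon collector bound, it makes at most $\kappa k^j$ draws of depth-$j$ doors in expectation. Each costs $1/p_j$ steps on average, plus one step if the door is rejected. So the expected number of steps of the whole tour outside rooms is at most
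\[
\sum_{j=1}^D\Big(\frac{2\kappa k^j}{p_j}+\frac{k^j}{q_j}+k^j\Big)\le4D\theta T=\frac{4T}{\log Q}.
\]
The tour lasts at least $T$ steps. Among the first $T$, each step in a room contributes $(\log T)/T$ to the entropy. Hence $\Obj(\pi^*)\ge\log T-8$.

\emph{Step 2: decomposing the regret.} Fix a clocked $b$-bit policy $\pi$. Let $w(u)$ be the fraction of the $T$ steps spent in rooms of the subtree of $u$. Let $w_0$ be its value at the root, and let $|u|$ be the depth of $u$. Define
\[
\omega=\EV w_0,\qquad\lambda=(1-\omega)\log Q,\qquad K_j=\sum_{|u|=j}w(u)\log\frac{k^jw(u)}{w_0}.
\]
Then $K_0=0$ and $K_j-K_{j-1}=\sum_{|u|=j-1}\Delta_u$, where
\[
\Delta_u=\sum_{v\text{ child of }u}w(v)\log\frac{kw(v)}{w(u)}\ge0 .
\]
The chain rule for entropy gives $H(d_h)\le\log2+(1-w_0)\log(3Q)+2w_0\log Q-K_D$. With Step 1,
\[
\Reg(\pi)\ge\lambda+\EV K_D-10 .
\]
It remains to show that $\lambda+\EV K_D\ge\log D-10$.

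We may assume $\lambda\le\log D$. Then $1-\omega\le\log D/(D\log k)$, so $\omega\ge1/2$ and $(1-\omega)\log D\le1$. Put $x_j=\EV K_j/\omega$, which is nondecreasing in $j$. If $x_D>\log D$, then $\EV K_D\ge\log D-1$ and we are done. So we assume $x_D\le\log D$, which gives $\EV K_D\ge x_D-1$.

Let $\lambda_j\theta T$ be the expected time spent in halls at depth $j-1$ and at doors at depth $j$. Then $\sum_j\lambda_j=D\lambda\le D^2$. By the transition probabilities, the expected number of entries into depth $j$ is at most $\lambda_jk^j$. Likewise, the expected number of draws of depth-$j$ doors is at most $\kappa\lambda_jk^j$.

\emph{Step 3: each hall is an allocation process.} Fix a node $u$ at depth $j-1$, and take its children as items. The first round starts at time $0$. Once a round has made $k/8$ draws at $u$, the next round starts when the agent is next in the hall of $u$. The last round ends at the horizon. Let $TW_{g,v}$ be the number of steps of round $g$ spent in rooms of the subtree of $v$. Every round starts outside the subtrees of the children. So $W_{g,v}>0$ requires both a draw of $v$ and an entry into $v$ in round $g$.

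The summary $Y_g$ records $\sum_vW_{g,v}$ and $\sigma_g$. It also records the time and the memory state at the start of the next round, or the fact that there is none. It takes at most $B$ values. Condition (i) is the strong Markov property of $(t,s_t,z_t)$. This process has total weight $w(u)$ and imbalance $\Delta_u$.

Call $u$ \emph{bad} if the event $\mathcal B$ of its process occurs, and \emph{good} otherwise. Let $\chi_u=1+8\sigma/k$ for this process. Here $\sigma$ is at most the number of entries into children of $u$, and $G-1$ is at most $8/k$ times the number of draws at $u$. With all sums taken over the nodes at depth $j-1$, Step 2 and Lemma~\ref{lem:hall} give
\[
\EV\sum_u\chi_u\le k^{j-1}(1+8\lambda_j),
\qquad
\EV\,\#\{u\text{ bad}\}\le\frac{32\log B}{k}\,k^{j-1}(1+8\kappa\lambda_j)\le\frac{k^{j-1}}{16D}.
\]
The last inequality uses $\lambda_j\le D^2$ and the hypothesis on $k$.

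\emph{Step 4: the recursion.} Since $w_0\le1$, we have $\omega^{-1}\EV\sum_uw(u)\log w(u)\le x_{j-1}-\log k^{j-1}$. Apply Jensen's inequality to the probability measure that weights each pair of an outcome and a node by $w(u)/\omega$. This gives
\[
\EV\sum_u\sqrt{w(u)}\ \ge\ \omega\exp\Big(-\frac1{2\omega}\EV\sum_uw(u)\log w(u)\Big)\ \ge\ \frac12\sqrt{k^{j-1}e^{-x_{j-1}}}.
\]
By Cauchy--Schwarz, the bad nodes contribute at most $\frac14\sqrt{k^{j-1}/D}$ to the left side. This is at most half of the right side, because $x_{j-1}\le\log D$. Lemma~\ref{lem:hall} and Cauchy--Schwarz now yield
\[
x_j-x_{j-1}\ \ge\ \frac1{32}\,\EV\sum_{u\text{ good}}\frac{w(u)}{\chi_u}
\ \ge\ \frac{\big(\EV\sum_{u\text{ good}}\sqrt{w(u)}\big)^2}{32\,\EV\sum_u\chi_u}
\ \ge\ \frac{e^{-x_{j-1}}}{512(1+8\lambda_j)} .
\]
Hence $e^{x_j}\ge e^{x_{j-1}}+1/(512(1+8\lambda_j))$. Summing over $j$ and using convexity,
\[
e^{x_D}\ge\frac{D}{512(1+8\lambda)}\ge\frac{De^{-\lambda}}{4096}.
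\]
Therefore $\lambda+\EV K_D\ge\lambda+x_D-1\ge\log D-10$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:linear}}\label{apx:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The current state and the vector of past visit counts form a Markov decision process with a terminal reward, and the counts determine the time. By backward induction, some optimal policy depends only on this pair. There are at most $\binom{S+T}{S}\le2^{2n}$ count vectors, so $R(b,n)=0$ for $b\ge2n$.

For the lower bound, fix a large integer constant $M$, and put $k=8\lfloor n/(8M)\rfloor$ and $T=Mk$. The CMP has $k$ states and a uniform initial state. The action \emph{stay} keeps the state, and \emph{jump} draws a uniform state. We count the initial state as a draw.

\emph{Bounded memory.} Group the draws into rounds of $k/8$. A round ends once the agent has chosen the jump that opens the next round and has updated its memory, before the outcome is seen. Let $TW_{g,v}$ be the time spent at $v$ in round $g$. With summaries as in Step 3 above, this is an allocation process. It has $B=2^b(T+1)^3$, $G\le8M$, $\sigma\le T$, $w=1$ and $\Delta=\log k-H(d_h)$. If $b\le cn$ with $c$ small enough in terms of $M$, then $\Pr(\mathcal B)\le1/2$. Lemma~\ref{lem:hall} gives
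\[
\Obj(\pi)\le\log k-\frac1{64(1+8M)} .
\]

\emph{Full memory.} Let $\ell=\lceil2\log M\rceil$. The agent first makes $\ell k$ draws, and it stays for $M-\ell$ extra steps whenever it finds a new state. It then jumps until the horizon. Let $X_v$ and $X'_v$ count the draws of $v$ in the two phases, so that
\[
N_v-M=(X_v-\ell)-(M-\ell)\ind\{X_v=0\}+X_v' .
\]
Let $U$ be the fraction of states with $X_v=0$. Then $\EV U^2\le\EV U\le e^{-\ell}\le M^{-2}$. The second phase has $(M-\ell)kU$ draws, so $\EV X_v'^2\le M\EV U+M^2\EV U^2\le2$. The other two terms have second moments at most $\ell$ and $1$. Thus $\EV(N_v-M)^2\le3(\ell+3)$. Relative entropy is at most the $\chi^2$-divergence, so
\[
\Obj(\pi^*)\ge\log k-\frac{3(\ell+3)}{M^2}.
\]
For $M$ large enough, the regret of $\pi$ is at least $1/(128(1+8M))$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:few}}\label{apx:few}

\begin{proof}[Proof of Theorem~\ref{thm:few}, lower bound]
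Let $m=2^b$. We may assume $m\le\log^2n$, since the bound is otherwise trivial. Put $\ell=\lfloor\sqrt{n/2}\rfloor$ and $T=2\ell^2$. The agent starts uniformly in a lobby of $\ell$ states. There, \emph{wait} draws a uniform lobby state. The action \emph{go} enters a corridor of $\ell^2$ states, which is traversed at unit speed and ends in an absorbing state.

Let $\tau$ be the time the agent would spend in the lobby without a horizon, and let $\phi=\min(\tau/T,1)$. By the chain rule,
\[
H(d_h)\le\log3+\phi\log\ell+\min(1-\phi,\tfrac12)\log\ell^2=\log3+\big(\tfrac32-|\phi-\tfrac12|\big)\log\ell .
\]
Choosing $\tau=T/2$ gives expected entropy at least $\frac32\log\ell$. Indeed, by the $\chi^2$ bound, $\ell^2$ uniform draws have expected empirical entropy at least $\log\ell-1$. It therefore suffices to prove that every $b$-bit policy satisfies
\begin{equation}\label{eq:anti}
\Pr\big(|\tau-T/2|\ge cT/\sqrt m\big)\ge c .
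\end{equation}

Lobby states are independent and uniform. So the memory is a time-homogeneous Markov chain, killed after $\tau$ steps. The case $\tau=\infty$ lies in the event of \eqref{eq:anti}. When $\tau<\infty$, let $u_1=z_0$, and let $u_{i+1}$ be the memory state that follows the last visit to $u_i$. This produces the loop erasure $u_1,\dots,u_r$, with $r\le m\le T/8$. We prove \eqref{eq:anti} conditionally on it.

The path decomposes uniquely into the loop erasure and, for each $i$, a sequence of loops at $u_i$ that avoid $u_1,\dots,u_{i-1}$. Its probability is the product over these pieces. Hence $\tau=r+\sum_i\xi_i$ with independent $\xi_i$, each a sum of a geometric number (possibly zero) of i.i.d.\ loop lengths. When such a sum first exceeds $x$, its remainder is a fresh copy of it. So $\Pr(\xi_i>2x)\ge\Pr(\xi_i>x)^2$. Consequently, for every $x\ge0$, either $\Pr(\xi_i\le2x/3)\ge1/2$ or $\Pr(\xi_i>4x/3)\ge1/4$. In both cases $\Pr(|\xi_i-x|\ge x/3)\ge1/4$.

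If $\Pr(\tau<T/4)\ge1/2$, then \eqref{eq:anti} holds. Otherwise $\sum_i\xi_i\ge T/8$ with probability at least $1/2$. Let $\xi'$ be an independent copy of $\xi$, with corresponding time $\tau'$. Given $\xi$, the indices with $|\xi_i-\xi_i'|\ge\xi_i/3$ carry at least a quarter of $\sum_i\xi_i$ in expectation. So they carry at least an eighth of it with probability at least $1/8$. Thus, with probability at least $1/16$,
\[
\|\xi-\xi'\|_2\ge\|\xi-\xi'\|_1/\sqrt m\ge T/(192\sqrt m).
\]
Given their absolute values, the differences $\xi_i-\xi'_i$ have independent uniform signs. By the Paley--Zygmund inequality, $|\tau-\tau'|\ge\frac12\|\xi-\xi'\|_2$ with conditional probability at least $3/16$. The triangle inequality gives \eqref{eq:anti}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}, upper bound]
Let $r=\lfloor\min\{\log n,(2^b/14)^{1/4}\}\rfloor$. We build a policy with at most $14r^4$ memory states and regret $O(\log n/r+\log\log n)$. If $r<2$ or $T<r^2$, the trivial bound $\Reg\le\log T$ already proves the theorem, so we exclude these cases. Put $\eta=n^{1/r}$.

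\emph{Step 1: a random horizon.} An \emph{epoch} counter starts at $1$ and increases after each step with probability $r^2/T$, independently. Let $\zeta$ be the number of steps until it exceeds $r^2$. Then $\EV\zeta=T$ and $\operatorname{Var}\zeta\le T^2/r^2$. A \emph{site} is a pair of a state and an epoch, and there are at most $n^2$ sites. At time $\zeta$ the site process stops at an extra point $\partial$. We continue policies arbitrarily beyond $T$ or $\zeta$ when needed.

Let $N_v$ count the visits to site $v$, and put $\Lambda(\pi)=\frac1T\EV\sum_vN_v\log N_v$. Appending a state to a sequence of length $t$ raises $\sum_sN_s\log N_s$ by an amount in $[0,1+\log(t+1)]$. So replacing the horizon $T$ with $\zeta$ changes this sum by at most $|\zeta-T|(1+\log T+|\zeta-T|/T)$. Splitting states into sites changes it by at most $\zeta\log r^2$. Hence every policy, even one that sees the epoch, satisfies
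\begin{equation}\label{eq:horizon}
\big|\log T-\Obj(\pi)-\Lambda(\pi)\big|\le\frac{1+\log T}{r}+1+2\log r .
\end{equation}

Under $\pi^*$, let $x(v)=\EV N_v$ and $y(v)=\Pr(N_v>0)$. Jensen's inequality, applied conditionally on $N_v>0$, gives
\begin{equation}\label{eq:jensen}
T\Lambda(\pi^*)\ge\sum_{v:\,y(v)>0}x(v)\log\frac{x(v)}{y(v)},
\end{equation}
and every term is nonnegative. Call $v$ \emph{rare} if $y(v)\le n^{-4}$. Some rare site is visited with probability at most $n^{-2}$. By Cauchy--Schwarz, $\sum_{v\text{ rare}}x(v)\le\sqrt2\,T/n\le T/r$.

\emph{Step 2: types.} A site that is not rare has \emph{class} $q\in[4r]$ if $\eta^{-q-1}<y(v)\le\eta^{-q}$. Give each such site an independent \emph{level}, which is at least $j$ with probability $\eta^{-j}$ for $j=0,1,\dots$. Its \emph{type} is the pair $i=(q,j)$ of its class and level. Let $V_i^+$ consist of $\partial$ and the sites of class $q$ with level above $j$.

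Cut a trajectory into stretches at its visits to $V_i^+$. Within each stretch, number the sites of type $i$ whose first visit falls in that stretch as $1,2,\dots$ in order. Call this number the \emph{rank} of the site, and put $L=\lceil8\eta\log n\rceil$.

Fix a trajectory and a visited site $v$ of class $q$. Condition on its level $j$ and on which sites have level at least $j$. List those of class $q$ in order of first visit. If the rank of $v$ exceeds $L$, then its $L$ immediate predecessors in this list all have level exactly $j$. This has probability at most $(1-1/\eta)^L\le n^{-8}$. So some rank exceeds $L$ with probability at most $n^{-6}$, over both the levels and the trajectory. Also, some level reaches $3r$ with probability at most $1/n$. By Markov's inequality we can fix the levels so that
\begin{itemize}
\item all levels are below $3r$, which leaves $12r^2$ possible types;
\item under $\pi^*$, some rank exceeds $L$ with probability at most $n^{-4}/2$.
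\end{itemize}

\emph{Step 3: flights.} We add to the site a \emph{mode}, which is either $0$ or a type and is initially $0$. In mode $0$ at a site of type $i$, the agent may \emph{launch} along with its action. The following steps are then in mode $i$, until the process arrives in $V_i^+$. On arrival the mode is $0$ again. Modes do not affect the CMP.

Run $\pi^*$ with the following launches. With probability $1-1/r$ there are none. Otherwise pick a uniform type and a uniform rank in $\{1,\dots,L\}$, and launch at the first visit to each site with that type and rank. Ranks depend only on the past. Each stretch contains at most one launch, so flights do not overlap. The expected time in nonzero modes is at most $T/r$. The expected number of launches from a non-rare site $v$ is at least
\[
\frac{y(v)-n^{-4}/2}{12r^3L}\ge\rho\,y(v),\qquad\text{where }\rho=\frac1{24r^3L}.
\]

Define $\pi$ as follows. At each pair of a site and a mode, it picks an action and a launch decision with probability proportional to their expected count there in the run above. The expected counts of that run solve the linear flow equations of the Markov chain induced by $\pi$. This chain is absorbed at $\partial$ from every start, so the solution is unique. Hence $\pi$ has the same expected counts. It stores only the epoch and the mode, with one more memory state for use after $\zeta$. This takes at most $r^2(12r^2+1)+1\le14r^4$ memory states.

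\emph{Step 4: hitting probabilities.} Observe the run of $\pi$ only in mode $0$. This gives a Markov chain on the sites and $\partial$. Let $F(u,u')$ be its expected number of transitions from a site $u$ to $u'$, and let $F(\partial,\cdot)$ be its initial distribution. Inflow equals outflow at every point.

Fix a non-rare site $v$, and let $y'(v)$ be the probability that this chain visits it. Let $f(u)$ be the probability of visiting $v$ from $u$, so that $f(v)=1$ and $f(\partial)=0$. Then
\[
\frac12\sum_{u,u'}F(u,u')\big(f(u)-f(u')\big)^2=\sum_uf(u)\sum_{u'}F(u,u')\big(f(u)-f(u')\big)=y'(v).
\]
The first equality uses the balance of $F$. For the second, the terms with $u\ne v$ vanish because $f$ is harmonic or zero there. The term $u=v$ is the expected number of last visits to $v$.

Let $u$ be any site in the class of $v$, and let $i$ be its type. Launches give $F(u,V_i^+)\ge\rho y(u)\ge\rho y(v)/\eta$. So some $u'\in V_i^+$ satisfies
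\[
\big(f(u)-f(u')\big)^2\le\frac{2\eta\,y'(v)}{\rho\,y(v)} .
\]
Each such move raises the level within the class or reaches $\partial$. So at most $3r$ moves lead from $v$ to $\partial$, while $f$ drops by $1$. Hence
\[
\frac{y(v)}{y'(v)}\le\Gamma:=\frac{18r^2\eta}{\rho},\qquad\text{and}\qquad\log\Gamma=O\Big(\frac{\log n}r+\log\log n\Big).
\]

\emph{Step 5: repeated visits.} Let $N'_v$ count the visits of $\pi$ to a non-rare site $v$ in mode $0$, and let $x'(v)=\EV N_v'\le x(v)$. Given that it is positive, $N_v'$ is geometric. So $\EV N_v'^2\le2x'(v)^2/y'(v)$, and Jensen's inequality gives
\[
\EV[N_v'\log N_v']\le x'(v)\log\frac{2x'(v)}{y'(v)}\le x(v)\log\frac{2\Gamma x(v)}{y(v)} .
\]
Let $Z$ count all the other steps before $\zeta$, so that $\EV Z\le2T/r$. Taken on their own, they contribute at most $Z\log\zeta\le Z\log T+\zeta^2/T$ to $\sum_vN_v\log N_v$. Merging the two kinds of visits adds at most $\zeta\log2$. With \eqref{eq:jensen}, we obtain
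\[
\Lambda(\pi)\le\Lambda(\pi^*)+\log(4\Gamma)+\frac{2\log T}r+2 .
\]
Applying \eqref{eq:horizon} to $\pi$ and to $\pi^*$ completes the proof.
\end{proof}

\end{document}
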